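# The Breakdown Point of Tyler's M-Estimator in the Case of Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For complete $d$-dimensional data, Tyler's M-estimator of shape has breakdown point $1/d$. We determine the breakdown point of its generalization to incomplete data, defined as a maximizer of the observed-data likelihood. It is assumed that the location is known, that complete records have positive probability, and that the clean data put no mass on hyperplanes. If outliers and clean data have the same distribution of missingness patterns, missing values never lower the breakdown point and can raise it arbitrarily close to $1/2$. If the patterns of the outliers are unrestricted, missing values always lower it, possibly to a value exponentially small in $d$. A variational formula is derived for arbitrary pattern distributions and evaluated for monotone, independent, and exchangeable missingness. In general, breakdown is not governed by linear subspaces and the breakdown point is NP-hard to compute. Corresponding results are given for the $t_\nu$ estimator of location and scatter with $\nu\ge1$.

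*Key words:* Breakdown point, contamination, missing data, multivariate $t$-distribution, robust estimation, shape matrix, Tyler's M-estimator.

## 1. Introduction

Outliers and missing values often occur in the same data set, and several covariance estimators have been designed to cope with both. Little (1988) maximizes the observed-data likelihood of a multivariate $t$-distribution. Frahm and Jaekel (2009) extend the distribution-free shape estimator of Tyler (1987) to incomplete data. Later contributions include generalized S-estimators (Danilov et al., 2012), a general theory of M-estimation (Frahm et al., 2020), and EM algorithms for structured matrices (Hippert-Ferrer et al., 2022). For a survey see Taskinen et al. (2023).

For complete data the global robustness of the first two estimators is well understood. At smooth distributions their breakdown points are $1/(d+\nu)$ and $1/d$, where $\nu\ge1$ is the number of degrees of freedom (Dümbgen and Tyler, 2005). For incomplete data, Sued and Yohai (2013) study the breakdown of a univariate location estimator, and Frahm and Jaekel (2009) report simulations with contaminated samples. However, we know of no work which determines the breakdown point of either multivariate estimator in that case. So we ask: *do missing values make Tyler's estimator easier or harder to break?*

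Both can happen. Suppose that the location is known, that complete records have positive probability, and that the clean data put no mass on hyperplanes. Let $\varepsilon_{\rm eq}$ be the breakdown point when outliers and clean data have equal pattern probabilities. Let $\varepsilon_{\rm un}$ be the breakdown point when the patterns of the outliers are unrestricted. We prove that
$$\varepsilon_{\rm un}\le 1/d\le\varepsilon_{\rm eq}$$
under every missingness mechanism, and we characterize equality on both sides. If each component is observed independently with probability $p$, and $q=1-p$, then
$$\varepsilon_{\rm eq}=\frac{1-q^{d-1}}{1-q^{d-1}+(d-1)p}\,,\qquad \frac{\varepsilon_{\rm un}}{1-\varepsilon_{\rm un}}=\min\left\{\frac{p\,(1-q^{d-1})}{d-1},\ (d-1)p^d\right\}.$$
Hence deleting entries at random *after* contamination raises the breakdown point, whereas an exponentially small fraction of fully observed outliers can destroy the estimator.

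Section 2 introduces the contamination model. Section 3.1 recalls the complete-data case. Section 3.2 contains the general formula, its evaluation, and two results which show why it cannot be simplified in general. In Section 3.3 the location vector is unknown and Little's estimator is treated. Section 4 transfers the results to finite samples and to the fixed-point algorithm. Section 5 gives numerical values and Section 6 concludes.

## 2. Contaminated Incomplete Data

Let $d\ge2$ and $D=\{1,\dots,d\}$. A *record* $(o,x)$ consists of a pattern $o\subseteq D$ of observed components and a vector $x\in\mathbb R^o$ of observed values. Except in Section 3.3, the data are centered at a known location and $x\ne0$ whenever $o\neq\emptyset$.

For a symmetric positive-definite $d\times d$ matrix $\Sigma$, let $\Sigma_o$ be the principal sub-matrix belonging to $o$, and let $\kappa(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. For a distribution $Q$ of records define
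$$\ell(\Sigma;o,x):=\log\det\Sigma_o+|o|\log\frac{x^{\mathsf T}\Sigma_o^{-1}x}{x^{\mathsf T}x}\,,\qquad L(\Sigma;Q):=\int\ell\,dQ\,,$$
where $\ell=0$ if $|o|\le1$. The function $L$ is continuous and scale-invariant in $\Sigma$, and $L(I_d;Q)=0$.

If $Q$ is the empirical distribution of $n$ records, then $-nL/2$ is, up to a constant, the observed-data log-likelihood of Frahm and Jaekel (2009, Section 3.2.2). Their estimator thus corresponds to the set $\mathcal T(Q)$ of minimizers of $L(\cdot\,;Q)$ with determinant 1.

Let $P$ be the distribution of a clean record $(O,X)$. Write $\pi_o=P(O=o)$ and $K=|O|$. The following conditions are assumed throughout.

**(A1)** $\pi_D>0$.

**(A2)** $P(O=o,\ u^{\mathsf T}X=0)=0$ for every $o\ne\emptyset$ and every unit vector $u\in\mathbb R^o$.

Condition (A2) holds whenever the underlying complete data put no mass on linear hyperplanes. This includes centered generalized elliptical distributions with positive-definite dispersion matrix and no atom at zero. It does not matter whether the values are missing completely at random (MCAR), at random (MAR), or not at random (NMAR).

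Let $\rho$ be another pattern distribution, with $\rho_o>0$ for some $|o|\ge2$. Consider
$$Q=(1-\varepsilon)P+\varepsilon H\,,\qquad 0<\varepsilon<1\,,$$
where $H$ runs through all distributions of records with pattern probabilities $\rho$. The estimator *breaks down* at $\varepsilon$ if one of the sets $\mathcal T(Q)$ is empty or if $\kappa$ is unbounded on their union. The infimum of all such $\varepsilon$ is the *breakdown point* $\varepsilon^*(\pi,\rho)$.

We set $\varepsilon_{\rm eq}:=\varepsilon^*(\pi,\pi)$. This case arises, e.g., when an MCAR mechanism acts on data which are already contaminated. The number $\varepsilon_{\rm un}$ is defined in the same way, but with no restriction on $H$.

## 3. Breakdown Points

### 3.1. The Complete-Data Case

If $\pi_D=\rho_D=1$, Tyler's estimator exists provided that $Q(\mathcal V)<\dim\mathcal V/d$ for every nontrivial proper subspace $\mathcal V$ (Kent and Tyler, 1988; Dümbgen et al., 2015). This condition is violated most cheaply on a line. The resulting value $1/d$ is the breakdown point for Dirac contamination (Maronna and Yohai, 1990) and for arbitrary contamination (Dümbgen and Tyler, 2005).

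The subspace condition is obtained by splitting the log-likelihood according to the eigenvalue levels of $\Sigma$, and we will use this idea, too. The new difficulty is that every sub-matrix $\Sigma_o$ has its own eigenvectors and its own rates of degeneration.

### 3.2. The Incomplete-Data Case

#### 3.2.1. A General Formula

Define
$$A_o(\Sigma):=\sum_{j=1}^{|o|}\log\frac{\lambda_j(\Sigma_o)}{\lambda_{\min}(\Sigma_o)}\,,\qquad B_o(\Sigma):=\sum_{j=1}^{|o|}\log\frac{\lambda_{\max}(\Sigma_o)}{\lambda_j(\Sigma_o)}\,,$$
as well as $A:=\sum_o\pi_oA_o$ and $B:=\sum_o\rho_oB_o$. These functions are nonnegative. With $\kappa=\kappa(\Sigma)$ we have
$$-B_o\le\ell\le A_o\,,\qquad A_o+B_o\le d\log\kappa\,,\qquad A\ge\pi_D\log\kappa\,.\tag{1}$$

The next lemma says that clean data nearly attain the upper bound for $\ell$, whereas one suitable outlier nearly attains the lower bound in all patterns at once. Let
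$$\omega(\delta):=\sum_{o\ne\emptyset}\ \sup_{\|u\|=1}P\big(O=o,\ |u^{\mathsf T}X|\le\delta\|X\|\big)\,.$$
For $z\in\mathbb R^d$ without zero components, let $H_z$ assign probability $\rho_o$ to the record $(o,z_o)$.

**Lemma 1.** *(i) For all $\Sigma$ and $0<\delta<1$,*
$$A-d\,\omega(\delta)\log\kappa+2d\log\delta\ \le\ L(\Sigma;P)\ \le\ A\,,$$
*and $\omega(\delta)\to0$ as $\delta\to0$.*

*(ii) Every $H$ with pattern probabilities $\rho$ satisfies $L(\Sigma;H)\ge-B$. For every $\Sigma$ there is a $z$ with $L(\Sigma;H_z)\le-B+C_d$, where $C_d$ depends only on $d$.*

Proof. (i) Let $u$ be a unit eigenvector for $\lambda_{\min}(\Sigma_o)$. If $|u^{\mathsf T}x|>\delta\|x\|$, then $\ell\ge A_o+2|o|\log\delta$. Otherwise $\ell\ge A_o-d\log\kappa$ by (1). Integration gives the lower bound, and the upper bound follows from (1).

Suppose that $\omega(\delta)\not\to0$. Then there are a pattern $o$, unit vectors $u_k\to u$, and $\delta_k\to0$ such that the events $\{O=o,\ |u_k^{\mathsf T}X|\le\delta_k\|X\|\}$ have probability bounded away from zero. For every $\delta>0$ they are eventually contained in $\{O=o,\ |u^{\mathsf T}X|\le\delta\|X\|\}$. Letting $\delta\to0$ contradicts (A2).

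(ii) The first claim follows from (1). Let $Z\sim\mathcal N(0,\Sigma)$ and $o\ne\emptyset$. Then
$$\mathbb E\log(Z_o^{\mathsf T}\Sigma_o^{-1}Z_o)\le\log d\,,\qquad \mathbb E\log\|Z_o\|^2\ge\log\lambda_{\max}(\Sigma_o)+\mathbb E\log\chi_1^2\,.$$
Hence $\mathbb E\,L(\Sigma;H_Z)\le-B+C_d$ with $C_d=d\,(\log d-\mathbb E\log\chi_1^2)$. Some realization of $Z$ without zero components therefore has the desired property. ∎

**Theorem 1.** *Under (A1) and (A2),*
$$\varepsilon^*(\pi,\rho)=\frac{\theta}{1+\theta}\,,\qquad\text{where}\qquad\theta:=\liminf_{\kappa(\Sigma)\to\infty}\frac{A(\Sigma)}{B(\Sigma)}\,.$$
*If $\varepsilon<\varepsilon^*(\pi,\rho)$, there are constants $c,C>0$ such that*
$$L(\Sigma;Q)\ge c\log\kappa(\Sigma)-C\tag{2}$$
*for all $\Sigma$ and all $H$ with pattern probabilities $\rho$. If $\varepsilon>\varepsilon^*(\pi,\rho)$, the contaminations $H_z$ suffice to cause breakdown.*

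Proof. By (1) we have $\theta\ge\pi_D/d>0$. The matrices $I_d+t\mathbf 1\mathbf 1^{\mathsf T}$ with $t\to\infty$ show that $\theta<\infty$.

Suppose that $\varepsilon/(1-\varepsilon)<\theta'<\theta$. For large $\kappa$ it holds that $B\le A/\theta'$, and on sets of bounded $\kappa$ both $A$ and $B$ are bounded. Setting $2c:=(1-\varepsilon-\varepsilon/\theta')\pi_D>0$, we obtain
$$(1-\varepsilon)A-\varepsilon B\ge2c\log\kappa-C'\tag{3}$$
for all $\Sigma$ and some constant $C'$. Choose $\delta$ with $d\,\omega(\delta)\le c$. Then Lemma 1 yields (2). Thus $\{\Sigma:\det\Sigma=1,\ L(\Sigma;Q)\le0\}$ is compact and contains $I_d$. It follows that $\mathcal T(Q)\ne\emptyset$ and that $\kappa\le e^{C/c}$ on $\mathcal T(Q)$.

Now suppose that $\theta<\theta'<\varepsilon/(1-\varepsilon)$. There are matrices $\Sigma_k$ with $\kappa(\Sigma_k)\to\infty$ and $B(\Sigma_k)\ge A(\Sigma_k)/\theta'$. For some $c'>0$ they satisfy
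$$(1-\varepsilon)A(\Sigma_k)-\varepsilon B(\Sigma_k)\le-c'\log\kappa(\Sigma_k)\,.\tag{4}$$
Choose $z_k$ by Lemma 1 and let $Q_k=(1-\varepsilon)P+\varepsilon H_{z_k}$. Then $\inf L(\cdot\,;Q_k)\to-\infty$. Since $L\ge-d\log\kappa$, either some $\mathcal T(Q_k)$ is empty or the condition numbers of the minimizers diverge. ∎

In particular, the breakdown point depends on the clean data and their missingness mechanism only through $\pi$.

#### 3.2.2. Rank Profiles

To evaluate $\theta$ we pass to a finite problem. A *profile* is an integer-valued function $r$ on the subsets of $D$ with the following properties.

**(R1)** $r(\emptyset)=0$ and $r(o)\le r(o\cup\{j\})\le r(o)+1$.

**(R2)** If $r(\{i\})=0$ for all $i\in o$, then $r(o)=0$.

**(R3)** $0<r(D)<d$.

A pattern is called *free* if $r(o)=|o|$ and *mixed* if $0<r(o)<|o|$. By (R1), subsets of free patterns are free. Put
$$\alpha(r):=\sum_{o\text{ mixed}}\pi_o\,r(o)\,,\qquad\beta(r):=\sum_{o\text{ mixed}}\rho_o\,\{|o|-r(o)\}\,.$$
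Note that $\alpha(r)\geq\pi_D>0$. A quotient $\alpha(r)/0$ is read as $\infty$.

Let $V$ be a real matrix with $d$ rows and $0<\operatorname{rk}V<d$. The rank $r_V(o)$ of the rows belonging to $o$ defines a profile, which depends only on the column space of $V$. We call it a *subspace profile*.

**Lemma 2.** *It holds that*
$$\min_r\frac{\alpha(r)}{\beta(r)}\ \le\ \theta\ \le\ \min_V\frac{\alpha(r_V)}{\beta(r_V)}\,,$$
*where the first minimum is taken over all profiles. Moreover, $B_o\le B_D$ for every $o$.*

Proof. For $\Sigma=I_d+tVV^{\mathsf T}$ and $t\to\infty$ we have $A=\alpha(r_V)\log t+O(1)$ and $B=\beta(r_V)\log t+O(1)$. This proves the upper bound.

For arbitrary $\Sigma$ and $\tau>0$, let $r_\tau(o)$ be the number of eigenvalues of $\Sigma_o$ exceeding $\tau$. The pattern $o$ is mixed for $r_\tau$ exactly if $\lambda_{\min}(\Sigma_o)\le\tau<\lambda_{\max}(\Sigma_o)$. Therefore
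$$A_o=\int_{\{\tau:\ o\text{ mixed}\}}r_\tau(o)\,\frac{d\tau}\tau\,,\qquad B_o=\int_{\{\tau:\ o\text{ mixed}\}}\{|o|-r_\tau(o)\}\,\frac{d\tau}\tau\,.\tag{5}$$
Cauchy's interlacing theorem gives (R1) for $r_\tau$. So if $o$ is mixed, then $D$ is mixed and $|o|-r_\tau(o)\le d-r_\tau(D)$. This shows that $B_o\le B_D$ and that only levels satisfying (R3) contribute to (5).

Let $E:=\bigcup_i[\Sigma_{ii},\,d\,\Sigma_{ii}]$. If $\tau\notin E$ and $r_\tau(\{i\})=0$ for all $i\in o$, then $\operatorname{tr}\Sigma_o<\tau$ and thus $r_\tau(o)=0$. Hence (R2) holds outside $E$, and $\int_Ed\tau/\tau\le d\log d$.

With $\theta_0:=\min_r\alpha(r)/\beta(r)$, Eq. 5 now gives $B\le A/\theta_0+d^2\log d$. Since $A\to\infty$ as $\kappa\to\infty$, it follows that $\theta\ge\theta_0$. ∎

**Theorem 2.** *Assume (A1) and (A2).*

*(i) It holds that*
$$\frac1d\le\varepsilon_{\rm eq}\le\frac1{\mathbb E(K\mid K\ge2)}\le\frac12\,.$$
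*Further, $\varepsilon_{\rm eq}=1/d$ if and only if some component belongs to no pattern $o$ with $\pi_o>0$ and $2\le|o|<d$.*

*(ii) Complete outliers are least favorable, i.e. $\varepsilon_{\rm un}=\varepsilon^*(\pi,\rho)$ with $\rho_D=1$. It holds that*
$$\frac{\pi_D}{d-1}\le\frac{\varepsilon_{\rm un}}{1-\varepsilon_{\rm un}}\le\min\left\{\min_i\frac{P(i\in O,\,K\ge2)}{d-1},\ (d-1)\pi_D\right\}.$$
*In particular, $\varepsilon_{\rm un}\le1/d$, with equality if and only if $\pi_D=1$.*

Proof. (i) Every mixed pattern satisfies $r(o)\ge\{|o|-r(o)\}/(d-1)$, with equality only if $o=D$ and $r(D)=1$. So Lemma 2 gives $\theta\ge1/(d-1)$. The upper bound is obtained from $V=\mathbf 1$.

If $i$ is a component as described, then $V=e_i$ gives $\theta\le1/(d-1)$. Conversely, let $\theta=1/(d-1)$. Then there is a profile for which $D$ is the only mixed pattern of positive probability and $r(D)=1$. By (R2), $r(\{i\})=1$ for some $i$. Every pattern with at least two elements which contains $i$ is mixed, so $i$ has the stated property.

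(ii) By Lemma 2, $L(\Sigma;H)\ge-B_D$ for every $H$. Hence the proof of (2) for $\rho_D=1$ applies to all $H$ simultaneously, which gives the first claim. The lower bound follows from $\alpha(r)\ge\pi_D$ and $\beta(r)\le d-1$. For the upper bounds take $V=e_i$, or a $d\times(d-1)$ matrix any $d-1$ rows of which are linearly independent. Finally, if $\pi_D<1$, then $P(i\in O)<1$ for some $i$. ∎

If the missingness is monotone, i.e. the patterns of positive probability are nested, some component occurs only in complete records. Theorem 2 then yields
$$\varepsilon_{\rm eq}=\frac1d\,,\qquad\varepsilon_{\rm un}=\frac{\pi_D}{d-1+\pi_D}\,.\tag{6}$$

#### 3.2.3. Independent and Exchangeable Missingness

**Theorem 3.** *Assume (A2), and let the components be observed independently of each other with probabilities $0<p_1\le\dots\le p_d\le1$. Then*
$$\varepsilon_{\rm eq}=\frac1{1+m}\,,\qquad m=\frac{p_2+\dots+p_d}{1-(1-p_2)\cdots(1-p_d)}\,.$$

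Proof. For $\emptyset\ne U\subseteq D$ write $s_U=\sum_{i\in U}p_i$ and $q_U=\prod_{i\in U}(1-p_i)$, and let
$$m(U):=\mathbb E\big(|O\cap U|\ \big|\ O\cap U\ne\emptyset\big)=\frac{s_U}{1-q_U}\,.$$
For $j\notin U$ we have
$$m(U\cup\{j\})=\frac{s_U+p_j}{1-q_U+q_Up_j}\,.$$
This equals $m(U)$ at $p_j=0$. It is nondecreasing in $p_j$ because $q_Us_U\le P(|O\cap U|=1)\le1-q_U$. Consequently $m(U)\le m(D\setminus\{1\})=m$ for every nonempty $U\ne D$.

Fix a profile $r$ and inspect the random pattern $O$ as follows. Start with $F=\emptyset$ and $U=D$. As long as there is a $j\in U$ for which $F\cup\{j\}$ is free, remove the smallest such $j$ from $U$, and add it to $F$ if $j\in O$.

At the end, $F$ is free and $O=F\cup(O\cap U)$. The components in $U$ have not been inspected. Given the course of the procedure, they are therefore still observed independently with their original probabilities. With $N:=|O\cap U|$ there are three cases.

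a. If $F=\emptyset$, then $r(\{j\})=0$ for all $j\in U$, and so $r(O)=0$ by (R2).

b. If $F\ne\emptyset$ and $N=0$, then $O=F$ is free.

c. If $F\ne\emptyset$ and $N\ge1$, then $O$ contains a pattern $F\cup\{j\}$ which is not free. Thus $O$ is mixed, with $r(O)\ge|F|\ge1$ and $|O|-r(O)\le N$.

Since $F\ne\emptyset$ implies $U\ne D$, conditioning on the course of the procedure gives
$$\beta(r)\le\mathbb E(N;\,F\ne\emptyset)\le m\,P(F\ne\emptyset,\,N\ge1)\le m\,\alpha(r)\,.$$
For $V=e_1$ it holds that $\beta(r_V)=m\,\alpha(r_V)$. By Lemma 2, $\theta=1/m$. ∎

If all $p_i$ equal $p$ and $d\ge3$, then $\varepsilon_{\rm eq}$ runs through the whole interval $[1/d,1/2)$ as $p$ goes from 1 to 0. This does not mean that deleting data creates information. Under MCAR the objective function is a composite marginal likelihood in the sense of Lindsay (1988), and its minimizer is not affine equivariant. The general idea of trading affine equivariance for robustness by means of low-dimensional margins is well known (Maronna and Zamar, 2002).

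A pattern distribution is *exchangeable* if the probability of $o$ depends only on $|o|$. For $1\le k\le s\le d$ with $k<d$, consider
$$r_{k,s}(o):=\min\big\{k,\ |o\cap\{1,\dots,s\}|\big\}\,.$$
This is a subspace profile. It belongs to a $d\times k$ matrix whose first $s$ rows are in general position and whose other rows vanish.

**Theorem 4.** *Assume (A1) and (A2). If $\pi$ and $\rho$ are exchangeable, then*
$$\theta=\min_{k,s}\frac{\alpha(r_{k,s})}{\beta(r_{k,s})}\,.$$

Proof. Let $r$ be any profile, $S=\{i:r(\{i\})=1\}$, and $s=|S|\ge1$. Order $S$ uniformly at random, and let $k$ be the length of the longest free initial segment. Then $1\le k\le s$, and $k<d$ by (R3).

Let $O$ be an exchangeable random pattern and $J=|O\cap S|$. We may generate $O\cap S$ as the first $J$ elements of the random ordering, where $(J,|O|)$ is independent of that ordering. Put $R=\min\{k,J\}$. Then:

- $r(O)\ge R$;
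- $r(O)=0$ if and only if $J=0$, i.e. $R=0$;
- $O$ is free if and only if $J=|O|\le k$, i.e. $R=|O|$.

So $O$ is mixed exactly if $0<R<|O|$. Applying this to $\pi$ and to $\rho$ gives
$$\alpha(r)\ge\mathbb E\,\alpha(r_{k,s})\,,\qquad\beta(r)\le\mathbb E\,\beta(r_{k,s})\,,$$
where both expectations refer to the same distribution of $k$. Hence $\alpha(r)/\beta(r)$ is at least the stated minimum, and the two bounds in Lemma 2 coincide. ∎

**Corollary 1.** *Assume (A2), and let each component be observed independently with probability $p=1-q>0$. Then*
$$\frac{\varepsilon_{\rm un}}{1-\varepsilon_{\rm un}}=\min\left\{\frac{p\,(1-q^{d-1})}{d-1},\ (d-1)p^d\right\}.$$

Proof. The case $p=1$ is covered by Theorem 2, so let $p<1$. We apply Theorem 4 with $\rho_D=1$, for which $\beta(r_{k,s})=d-k$.

If $s<d$, every pattern which meets both $\{1,\dots,s\}$ and its complement is mixed. Thus
$$\alpha(r_{k,s})\ge(1-q^s)(1-q^{d-s})\ge p\,(1-q^{d-1})\,,$$
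with equality for $k=s=1$. This gives the first term of the minimum.

If $s=d$, the quotient is $\phi(k):=k\,P(K>k)/(d-k)$. Here $\phi(1)$ is at least the first term and $\phi(d-1)$ is the second one. It remains to show that $\phi(k)\ge\phi_0:=\min\{\phi(1),\phi(d-1)\}$ for $1<k<d-1$. We use a variation-diminishing argument (Karlin, 1968).

The beta integral for binomial tails gives
$$\phi(k)=\int_0^1h(t)f_k(t)\,dt\,,\qquad h(t)=\frac t{1-t}\,\mathbb 1_{\{t\le p\}}\,,$$
where $f_k$ is the $\mathrm{Beta}(k,d-k+1)$ density. Since $0<\phi_0<p/q$, the function $h-\phi_0$ is nonnegative on some interval $[t_0,p]$ with $0<t_0<p$ and negative elsewhere.

With $y=t/(1-t)$, the ratios $f_1/f_k$ and $f_{d-1}/f_k$ are proportional to $y^{1-k}$ and $y^{d-1-k}$. The first is decreasing and the second is increasing. So there are $a,b>0$ such that $g:=f_k-af_1-bf_{d-1}$ vanishes at $t_0$ and at $p$. As $g/f_k$ is concave in $\log y$, we have $g\ge0$ on $[t_0,p]$ and $g\le0$ elsewhere. Therefore $\int(h-\phi_0)\,g\ge0$, i.e.
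$$\phi(k)-\phi_0\ge a\,\{\phi(1)-\phi_0\}+b\,\{\phi(d-1)-\phi_0\}\ge0\,.\qquad∎$$

The two terms belong to different ways of degenerating. In the first, one variance explodes. In the second, $\Sigma$ collapses onto a hyperplane in general position, which no incomplete record is able to detect.

#### 3.2.4. Irregular Missingness Patterns

So far the breakdown point has always been attained by a subspace profile, as it is for complete data. We now show that this is not true in general.

In this subsection $\rho=\pi$, and $\pi$ is specified by unnormalized weights $w_o$. Whether $\alpha(r)/\beta(r)$ lies above or below $3/7$, which corresponds to $\varepsilon=3/10$, is decided by the sign of
$$\Delta(r):=\sum_{o\text{ mixed}}w_o\,\{10\,r(o)-3|o|\}\,.$$
The term in braces is 4 for a mixed pair. It is 1 or 11 for a triple of rank 1 or 2. It is $-2$, 8, or 18 for a quadruple of rank 1, 2, or 3.

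**Proposition 1.** *For $d=9$ there is a pattern distribution satisfying (A1) such that, with $\rho=\pi$,*
$$\theta<\min_V\frac{\alpha(r_V)}{\beta(r_V)}\,.$$

Proof. Use the following patterns and weights. The last column is explained below.

| Patterns | Weight of each | Exponents |
|---|---|---|
| $\{1,2,5,6\}$, $\{2,3,7,8\}$ | 100 | $2,0,0,0$ |
| $\{1,2,3\}$ | 20 | $2,1,0$ |
| $\{1,3,4\}$ | 400 | $2,1,1$ |
| $\{2,4\}$ | 200 | $1,1$ |
| $\{j,9\}$ for $j=1,3,5,6,7,8$ | 200 | $2,2$ |
| $D$ | 1 | $2,2,1,1,0,0,0,0,0$ |

Let $r=r_V$ be a subspace profile. The pattern $D$ contributes at least $-17$ to $\Delta(r)$, and the two quadruples together at least $-400$. If a listed pair is mixed, then $\Delta\ge800-417>0$.

Otherwise rows 2 and 4 of $V$ are both zero or both nonzero, and the remaining seven rows are all zero or all nonzero. So both triples have positive rank. We distinguish three cases.

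a. If $r(\{1,2,3\})=1$, then $\{1,3,4\}$ is mixed and $\Delta\ge20+400-417>0$.

b. Let $r(\{1,2,3\})=2$. If at most one quadruple has rank 1, then $\Delta\ge220-217>0$. If both have rank 1, row 2 must vanish, since otherwise rows 1 and 3 would be multiples of it. Then row 4 vanishes, $\{1,3,4\}$ is mixed, and $\Delta\ge620-417>0$.

c. If $r(\{1,2,3\})=3$, both quadruples have rank at least 2 and $r(D)\ge3$. Hence $\Delta\ge3$.

Thus $\alpha(r_V)/\beta(r_V)>3/7$ for all $V$.

Now consider $\Sigma_t=I_9+V_tV_t^{\mathsf T}$, where $V_t$ has the rows
$$v_1=v_5=v_6=t^2e_1,\quad v_3=v_7=v_8=t^2e_1+te_2,\quad v_2=te_1,\quad v_4=te_3,\quad v_9=t^2e_4\,.$$
The product of the $j$ largest singular values of a matrix has the same order as its largest $j\times j$ minor. It follows that, as $t\to\infty$, the eigenvalues of the sub-matrices of $\Sigma_t$ have the orders $t^{2\gamma}$, with the exponents $\gamma$ given in the table. Therefore
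$$\theta\le\lim_{t\to\infty}\frac{A(\Sigma_t)}{B(\Sigma_t)}=\frac{400+60+400+6}{1200+60+800+12}=\frac{866}{2072}<\frac37\,.\qquad∎$$

Moreover, unless $\mathrm P=\mathrm{NP}$, no formula which can be evaluated efficiently covers all pattern distributions.

**Theorem 5.** *Given a list of patterns with rational probabilities satisfying (A1), it is NP-hard to decide whether $\varepsilon_{\rm eq}<3/10$.*

Proof. Consider a graph with $n$ vertices and $e$ edges, and an integer $1\le g\le e$. It is NP-complete to decide whether some cut has at least $g$ edges (Garey et al., 1976). Label the vertices $5,\dots,d$, where $d=n+4$, and put $M=e+1$. Assign the following weights, adding them if a pattern occurs twice.

| Patterns | Weight of each |
|---|---|
| $\{1,2\}$, $\{1,3\}$ | $Mn+e$ |
| $\{1,2,v,v'\}$ for each edge $vv'$ | 1 |
| $\{1,2,v\}$ for each vertex $v$ | $\deg v$ |
| $\{1,4,v\}$ for each vertex $v$ | $M$ |
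| $\{1,2,3,4\}$ | $(Mn-g+1/2)/2$ |
| $\{1,\dots,j\}$ for $3\le j\le d$ | $(2d)^{-j}$ |

Let $r$ be any profile. The last row contributes at most $20d\,(2d)^{-3}<1/2$ to $\Delta(r)$ in absolute value. There are three cases.

a. One of the two pairs is mixed. Then $\Delta\ge4(Mn+e)-2e-Mn-1/2>0$.

b. Both pairs are free. Then every listed quadruple has rank at least 2, so the first five rows contribute a nonnegative amount. The first segment $\{1,\dots,j\}$ which is not free has rank $j-1$ and contributes at least $11(2d)^{-j}$ through the last row. The later segments together contribute at least $-3(2d)^{-j}$. Hence $\Delta>0$.

c. Both pairs have rank 0. Then $S=\{i:r(\{i\})=1\}$ is a nonempty subset of $\{4,\dots,d\}$. A listed pattern is mixed exactly if it meets $S$, and its contribution is then smallest for rank 1. Let $\operatorname{cut}(S)$ be the number of edges with exactly one endpoint in $S$. The first five rows contribute at least
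$$M|S|-\operatorname{cut}(S)\ge1\quad\text{if }4\notin S\,,\qquad g-\tfrac12-\operatorname{cut}(S)\quad\text{if }4\in S\,.$$
These values are attained by $r_V$, where $V$ is the indicator vector of $S$.

So if all cuts have fewer than $g$ edges, $\Delta$ is positive for every profile. Otherwise it is negative for some subspace profile. By Lemma 2, $\varepsilon_{\rm eq}<3/10$ holds exactly in the latter case. ∎

### 3.3. Estimating the Location Vector

The same method applies to the joint estimator of location and scatter of Little (1988), based on the $t$-distribution with a fixed $\nu\ge1$. After absorbing the factor $\nu$ into $\Sigma$, it minimizes the integral of
$$\ell_\nu(\mu,\Sigma;o,x)=\log\det\Sigma_o+(|o|+\nu)\log\frac{1+(x-\mu_o)^{\mathsf T}\Sigma_o^{-1}(x-\mu_o)}{1+x^{\mathsf T}x}\,.$$
Breakdown now means that a minimizer fails to exist or that $\|\mu\|+\|\Sigma\|+\|\Sigma^{-1}\|$ is unbounded over the minimizers.

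**Theorem 6.** *Let $\nu\geq1$. Assume (A1), and (A2) with affine instead of linear hyperplanes. Then Little's estimator satisfies*
$$\varepsilon_{\rm un}\le\frac1{d+\nu}\le\varepsilon_{\rm eq}\,.$$
*If the components are observed independently with probabilities $0<p_1\le\dots\le p_d$, then*
$$\varepsilon_{\rm eq}=\frac1{\nu+1+p_2+\dots+p_d}\,.$$

Proof. Following Kent and Tyler (1991), add a component 0 which is always observed, and set
$$\bar o=o\cup\{0\}\,,\qquad y=\begin{bmatrix}1\\x\end{bmatrix},\qquad\Gamma=\begin{bmatrix}1&\mu^{\mathsf T}\\\mu&\Sigma+\mu\mu^{\mathsf T}\end{bmatrix}.$$
The map $(\mu,\Sigma)\mapsto\Gamma$ is a homeomorphism onto the positive-definite matrices with $\Gamma_{00}=1$. So the unboundedness above is equivalent to that of $\kappa(\Gamma)$. Moreover,
$$\ell_\nu=\log\det\Gamma_{\bar o}+(\nu-1)\log\Gamma_{00}+(|o|+\nu)\log\frac{y^{\mathsf T}\Gamma_{\bar o}^{-1}y}{y^{\mathsf T}y}\,,$$
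and this expression is invariant under rescaling $\Gamma$ or $y$. Replace $A_o$ and $B_o$ by
$$A_{\bar o}(\Gamma)+(\nu-1)\log\frac{\Gamma_{00}}{\lambda_{\min}(\Gamma_{\bar o})}\qquad\text{and}\qquad B_{\bar o}(\Gamma)+(\nu-1)\log\frac{\lambda_{\max}(\Gamma_{\bar o})}{\Gamma_{00}}\,.$$
Then (1) holds with $d+\nu$ in place of $d$. The proofs of Lemma 1 and Theorem 1 apply with the same change of constants, where the outlier $z\in\mathbb R^{d+1}$ is rescaled to $z_0=1$.

For a profile $r$ on $D\cup\{0\}$ write $r_0=r(\{0\})$. The two integrands in (5) become
$$r(\bar o)+(\nu-1)r_0\qquad\text{and}\qquad|\bar o|-r(\bar o)+(\nu-1)(1-r_0)\,,\tag{7}$$
again restricted to levels at which $\bar o$ is mixed. With $\alpha$ and $\beta$ defined through (7), the bounds for $\theta$ in Lemma 2 follow as before.

For a mixed pattern, the first term of (7) is at least 1 and the two terms add up to $|o|+\nu\le d+\nu$. This gives $\varepsilon_{\rm eq}\ge1/(d+\nu)$. The choice $V=e_1$ with $\rho_D=1$ gives $\varepsilon_{\rm un}\le1/(d+\nu)$.

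Under independent missingness put $m_\nu=\nu+p_2+\dots+p_d$, and run the inspection procedure from Theorem 3 on $D\cup\{0\}$.

If $r_0=0$, component 0 stays in $U$, so $N\ge1$ always. On $\{F\ne\emptyset\}$ the second term of (7) is at most $N+\nu-1$. Its conditional mean is at most $m_\nu$, since $U$ misses an element of $D$.

If $r_0=1$, component 0 enters $F$ first and the second term is at most $N$. For nonempty $U\subseteq D$, the monotonicity shown in the proof of Theorem 3 gives $m(U)\le m(D)\le1+p_2+\dots+p_d\le m_\nu$, where the middle step raises $p_1$ to 1.

In both cases $\beta(r)\le m_\nu\,\alpha(r)$. Equality holds for $V=e_1$, and so $\theta=1/m_\nu$. ∎

## 4. Finite Samples and Numerical Implementation

We return to Tyler's estimator with known location. Frahm and Jaekel (2009) compute it by starting at $I_d$ and iterating
$$G(\Sigma)=\Sigma+\Sigma\left(\int\left[\,|o|\,\frac{\Sigma_o^{-1}xx^{\mathsf T}\Sigma_o^{-1}}{x^{\mathsf T}\Sigma_o^{-1}x}-\Sigma_o^{-1}\right]d\widetilde Q\right)\Sigma\,.$$
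Here $[\,\cdot\,]$ pads a matrix with zeros, and $\widetilde Q$ is the empirical distribution of the records with $|o|\ge2$. The next theorem shows that $\varepsilon^*(\pi,\rho)$ is also the threshold in large finite samples. Further, robustness below the threshold does not require the algorithm to find a global optimum.

Consider the first $n$ members of an i.i.d. sequence of clean records, together with $k_n$ outliers, where $\varepsilon_n:=k_n/(n+k_n)\to\varepsilon\in(0,1)$. The patterns of the outliers are prescribed and their relative frequencies converge to $\rho$. Their values are arbitrary and may depend on the clean sample.

**Theorem 7.** *Assume (A1) and (A2).*

*(i) If $\varepsilon<\varepsilon^*(\pi,\rho)$, there is a constant $\bar\kappa$ with the following property. Almost surely, for all large $n$ and all values of the outliers, an estimate exists, and all estimates as well as all iterates of the algorithm have condition number at most $\bar\kappa$.*

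*(ii) If $\varepsilon>\varepsilon^*(\pi,\rho)$, then almost surely, for all large $n$, the outliers can be placed so that the estimate fails to exist or has an arbitrarily large condition number.*

Proof. Let $A^{(n)}$, $B^{(n)}$, and $\omega_n$ be the empirical versions of $A$, $B$, and $\omega$. The inequalities in Lemma 1 do not use (A2) and so they hold for these versions. By (1) and the law of large numbers, almost surely
$$\big|(1-\varepsilon_n)A^{(n)}-\varepsilon_nB^{(n)}-(1-\varepsilon)A+\varepsilon B\big|\le o(1)\log\kappa$$
uniformly in $\Sigma$. The slabs $\{s:|u^{\mathsf T}s|\le\delta\}$ form a Vapnik–Chervonenkis class. Hence their empirical probabilities converge uniformly (Vapnik and Chervonenkis, 1971), and $\omega_n(\delta)\to\omega(\delta)$ almost surely.

In case (ii), Eq. 4 therefore holds for the sample with $c'/2$ in place of $c'$, and we conclude as in Theorem 1. In case (i), Eq. 3 leads to (2) for the sample with $c/2$ in place of $c$. So an estimate exists and $\kappa\le\bar\kappa:=e^{2C/c}$ on $\{L\le0\}$.

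It remains to show that the iterates stay in that set. Given $\Sigma$, rescale each record with $|o|\ge2$ to $y=x\,(|o|/x^{\mathsf T}\Sigma_o^{-1}x)^{1/2}$. From $\log u\le u-1$ it follows that, for every $\Sigma'$,
$$\ell(\Sigma';o,x)-\ell(\Sigma;o,x)\le\big(\log\det\Sigma'_o+y^{\mathsf T}\Sigma_o'^{-1}y\big)-\big(\log\det\Sigma_o+y^{\mathsf T}\Sigma_o^{-1}y\big)\,.$$
The matrix $G(\Sigma)$ is the average of $\mathbb E(ZZ^{\mathsf T}\mid Z_o=y)$ with $Z\sim\mathcal N(0,\Sigma)$. It is thus the Gaussian EM update for the rescaled records. It is positive-definite as soon as the complete records span $\mathbb R^d$, which eventually holds almost surely.

An EM step does not decrease the observed-data likelihood (Dempster et al., 1977). So for $\Sigma'=G(\Sigma)$ the average of the right-hand side is nonpositive. Hence $L$ does not increase along the iteration, which starts at $L(I_d)=0$. ∎

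## 5. Numerical Illustration

Table 1 evaluates Eq. 6, Theorem 3, and Corollary 1.

Table 1: Breakdown points of Tyler's estimator for incomplete data with known location.

| $d$ | Missingness | $1/d$ | $\varepsilon_{\rm eq}$ | $\varepsilon_{\rm un}$ |
|---|---|---|---|---|
| 5 | monotone, $\pi_D=0.25$ | .200 | .200 | .059 |
| 5 | independent, $p=0.5$ | .200 | .319 | .105 |
| 10 | independent, $p=0.5$ | .100 | .182 | .0087 |
| 20 | independent, $p=0.5$ | .050 | .095 | .000018 |
| 100 | independent, $p=0.9$ | .010 | .011 | .0026 |

The first row is the design of the simulation study of Frahm and Jaekel (2009), and it applies to their MCAR, MAR, and NMAR mechanisms alike. Their largest contamination rate of 10% lies between the two breakdown points. They place the outliers at $(10,\dots,10)$ and observe a moderate bias. By Theorem 7, the same fraction of complete outliers in a less favorable position would cause breakdown in large samples.

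## 6. Conclusion

We have determined the breakdown point of the incomplete-data version of Tyler's estimator for a known location, smooth clean data, and a positive probability of complete records. It depends only on the pattern probabilities of the clean data and of the outliers. It is at least $1/d$ when these agree and at most $1/d$ when the outliers may be complete. For Little's estimator of location and scatter with $\nu\ge1$, the number $1/(d+\nu)$ plays the same role. In practice it therefore matters whether gross errors occur disproportionately often among the complete records.

The results concern boundedness only. The constants in Theorem 1 depend on $P$, and a higher breakdown point does not imply a smaller bias. Moreover, we have treated the likelihood maximizers and the iterates of the standard algorithm. Solutions of the M-equation whose likelihood is below that of the identity matrix are not covered.
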